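\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}

\title{When finite-sample error control costs discoveries:\\ a sharp threshold for multiple testing with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Procedures such as AdaPT, Adaptive Knockoffs and RESET use side information while controlling false discoveries in finite samples, however the false nulls are arranged. We ask when this guarantee costs discoveries, compared with an unrestricted rule that knows the data-generating model. Consider $m$ hypotheses, at most $m_1$ of them false, with arbitrary structure and side information. The true nulls are target wins independently with probability $c\le 1/2$. Suppose that some rule makes $k\to\infty$ true discoveries with false discovery proportion at most $\alpha'<\alpha<1/2$, with probability tending to one, and that the expected number of false nulls among the decoy wins is $o(k/c)$. We show that (1) if $k$ is at least a constant multiple of $\min\{m_1,\sqrt{mc}\}$, then a version of RESET with finite-sample control at level $\alpha$ makes $(1-o(1))k$ true discoveries, and (2) this threshold is sharp. Below it there are models in which a rule finds $k$ false nulls without ever erring, while every procedure with finite-sample FDR control reports nothing with probability at least $1-2\alpha-o(1)$. Both results hold for competition and for p-values.
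\end{abstract}

\noindent\textbf{Keywords:} multiple hypothesis testing, side information, FDR control, FDX control, competition, optimality

\section{Introduction}

Large testing problems usually come with structure. The false nulls may gather in pathways, occupy a region of an image, or depend on covariates. An analyst who trusts a model of this structure can often find signals that are invisible one hypothesis at a time.

Such a model is rarely trusted enough to carry the error guarantee. Let the false discovery proportion (FDP) be the share of true nulls in the reported list. We would like its expectation, the false discovery rate (FDR) \citep{bh}, to be at most $\alpha$ whether or not the model is right. Alternatively, we may ask for control of the false discovery exceedance (FDX), $\PP(\FDP>\alpha)\le\gamma$. Recent procedures obtain such guarantees for any learning algorithm by hiding part of the data from it \citep{adapt,adako,reset}. In particular, RESET, due to \citet{reset}, disguises a random subset of the decoys as targets.

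Hiding data can lose power, and so we may ask whether a loss is inevitable. Can everything that a correct model discovers also be discovered with a finite-sample guarantee?

In this paper we answer this question asymptotically, allowing any joint distribution of the side information and the set of false nulls. We assume that the true nulls are independent and exactly calibrated, and that few false nulls are decoy wins. Our benchmark is any rule that, with probability tending to one, makes $k\to\infty$ true discoveries with FDP at most $\alpha'<\alpha$. Table~\ref{tab:summary} summarizes the answer, which is stated in Theorem~\ref{thm:main}.

\begin{table}[h]
\caption{\label{tab:summary}Can finite-sample control match $k$ true discoveries? There are $m$ hypotheses and at most $m_1$ false nulls, and a true null is a target win with probability $c\le1/2$.}
\centering
\begin{tabular}{lll}
\hline
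\textbf{Regime} & \textbf{Answer} & \textbf{Method}\\
\hline
$k\gtrsim m_1$ & Yes, up to $o(k)$ & decoy splitting with a posterior learner\\
$k\gtrsim\sqrt{mc}$ & Yes & decoy splitting around the rule itself\\
$k\ll\min\{m_1,\sqrt{mc}\}$ & Not in general & in some models every procedure fails\\
\hline
\end{tabular}
\end{table}

The first and last rows are our main contributions. The first has no condition on $m$. Thus any fixed fraction of the false nulls that can be found reliably can also be found with finite-sample control, however sparse the signal. The last row shows that some discoveries are certain under a model and yet cannot be made reliably by any procedure with such control. Together, the rows show that decoy splitting succeeds in every regime in which any method can be guaranteed to.

\section{Background}

We first describe the two testing settings, then the benchmark, and finally related work.

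\subsection{Competition-based and p-value-based testing}

Let $N\subseteq[m]$ index the true nulls and let $F=[m]\setminus N$. We observe side information $\bx$ and data $X=(X_i)_{i\in[m]}$. Fix $c\in(0,1)$.

In the competition setting \citep{elias,bc}, $X_i=L_i\in\{\pm1\}$ records whether the target or the decoy won, and we include the winning scores in $\bx$. A single decoy corresponds to $c=1/2$. In the p-value setting, $X_i=p_i$, and we put $L_i=1$ if $p_i\le c$ and $L_i=-1$ otherwise. In both settings we call $i$ a \emph{target} if $L_i=1$ and a \emph{decoy} otherwise. We use the assumptions of \citet{reset}.

\begin{assumption}\label{ass}
Given $\bx$, $N$ and $(X_i)_{i\in F}$, the variables $(X_i)_{i\in N}$ are independent. Each satisfies $\PP(L_i=1)\le c$ in the competition setting, and has a non-decreasing density in the p-value setting.
\end{assumption}

A procedure, possibly randomized, is \emph{FDR-valid} if $\EE[\FDP]\le\alpha$ under every distribution satisfying Assumption~\ref{ass}. It is \emph{FDX-valid} if $\PP(\FDP>\alpha)\le\gamma$ under every such distribution. The empty list has FDP zero. Throughout, $0\le\alpha'<\alpha<1/2$ and $0<\gamma<1/2$ are fixed.

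\subsection{Models and rules}

A \emph{model} is a joint distribution of $(\bx,N,X)$ that satisfies Assumption~\ref{ass} with exact nulls: $\PP(L_i=1)=c$, or $p_i$ is uniform. The distribution of $(\bx,N,(X_i)_{i\in F})$ is arbitrary. We write $m_1$ for an almost sure upper bound on $|F|$, and
\[
b:=\EE\,\#\{i\in F:L_i=-1\}
\]
for the expected number of false nulls among the decoys.

A \emph{rule} is any map, possibly randomized, from $(\bx,X)$ to a set of targets. It may be tailored to the model, and it need not control any error rate elsewhere. For $1\le k\le m_1$, we say that the rule \emph{succeeds} when its list contains at least $k$ false nulls and has FDP at most $\alpha'$.

\subsection{Related work}

Finite-sample control has been combined with optimality results in particular settings. Examples are novelty detection with independent, identically distributed nulls \citep{adadetect}, Bayesian linear models \citep{ahn}, and the choice among knockoff statistics \citep{spector}. Closest to our positive results is the study by \citet{clk} of BONuS \citep{bonus}, which mixes synthetic nulls into the data. In a normal means model, they find that the optimal number of synthetic nulls is a vanishing fraction of $m$, and that such masking can be nearly as powerful as learning without it. We also hide very little, but we allow arbitrary structure and compare with arbitrary rules.

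On the negative side, \citet{rv} show that an oracle cannot always be mimicked when the null distribution is unknown. Here the null distribution is known exactly. The scale $\sqrt{m}$ is familiar as a barrier to estimating the number of false nulls without using structure \citep{mr}. That barrier does not settle our question: the first row of Table~\ref{tab:summary} holds far below it.

Our procedure and its validity rest on the decoy split of \citet{reset}. The proof of Lemma~\ref{lem:replica} uses sprinkling and posterior resampling, in the spirit of \citet{spread}. Lemma~\ref{lem:margin} is a standard Rademacher bound for linear classes \citep{bm}. Our lower bound compares two priors that differ by a parity constraint. Perturbations with alternating signs are a familiar device for related inverse problems \citep{psw}.

\section{Methods}

\subsection{Lean RESET}

Our procedure, \emph{Lean RESET}, takes a learner and a parameter $q\in(0,1-c]$. Put
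\[
\eta:=\frac{qc}{(1-q)(1-c)}\le1,\qquad z:=\sqrt{\log(1/\gamma)}.
\]
\begin{enumerate}
\item Independently mark each decoy as an \emph{estimating decoy} with probability $\eta$. Let $D$ be the set of marked decoys.
\item Form the pseudo data $\tilde X$ by disguising each $i\in D$ as a target: set its label to $+1$, or replace its p-value by a fresh uniform draw from $[0,c]$. Leave the other data unchanged. The \emph{pseudo targets} $J$ are the targets together with $D$.
\item Apply the learner to $(\bx,\tilde X)$ to obtain a shortlist $S\subseteq J$.
\item Let $D_S:=|S\cap D|$. Report $S\setminus D$ if
\begin{equation}\label{eq:test}
\bigl(\sqrt{D_S+1}+z\bigr)^2\le\alpha q|S|,
\end{equation}
and report nothing otherwise.
\end{enumerate}

\subsection{Relationship to RESET}

Steps 1--3 are essentially RESET with training probability $s=1-\eta$ and a score that takes two values. Step 4 replaces RESET's search for a cutoff by a single test. The important difference is the size of the split: we take $q$ of order $1/k$, or slightly larger, whereas RESET's default is $s=1/2$.

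To see why this matters, let $c=1/2$ and hide one block of $k$ false nulls, all targets, at random among $\lceil2^{k/2}\rceil$ blocks of size $k$. With probability tending to one, it is the only block without a decoy. With $s=1/2$, however, about $2^{k/2}(3/4)^k\to\infty$ null blocks have no training decoy, and the learner cannot tell them from the true block.

\subsection{Lean RESET controls the FDR and the FDX}

The next lemma is Lemma 1 of \citet{reset}, adapted to our notation. Let $\mathcal G$ be generated by $\bx$, $N$, $(X_i)_{i\in F}$, $\tilde X$ and the learner's randomization.

\begin{lemma}\label{lem:split}
Under Assumption~\ref{ass}, given $\mathcal G$, the members of $J\cap N$ belong to $D$ independently, each with probability at least $q$. Under a model, each probability equals $q$.
\end{lemma}

\begin{proof}
Given $\bx$, $N$ and the original and pseudo data of the false nulls, the pairs $(X_i,\tilde X_i)_{i\in N}$ are independent. They stay independent when we also condition on each $\tilde X_i$. In the competition setting, the odds that a null pseudo target lies in $D$ are $\eta\PP(L_i=-1)/\PP(L_i=1)$. For a p-value with density $f_i$ and pseudo value $u\le c$, they are $\eta\PP(p_i>c)/(cf_i(u))$, where $\PP(p_i>c)\ge(1-c)f_i(u)$. In both cases the odds are at least $\eta(1-c)/c=q/(1-q)$, with equality for exact nulls.
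\end{proof}

\begin{theorem}\label{thm:valid}
For every learner and every $q\in(0,1-c]$, Lean RESET is both FDR-valid and FDX-valid.
\end{theorem}

The proofs of all theorems are in Appendix~\ref{app}.

\subsection{Two learners}\label{sec:learners}

For the power analysis we use the \emph{ideal split}, in which only true null decoys can be marked. Using the same coins for both, it differs from the actual split with probability at most $\eta b$. Lemma~\ref{lem:split} holds for it with the same proof. For $n>0$ and $a<\alpha$, put
\[
\psi(n,a):=\exp\Bigl\{-\bigl(\sqrt{qn}\,(\sqrt\alpha-\sqrt a)-z-1\bigr)_+^2\Bigr\}.
\]
This will bound the probability that a shortlist of size at least $n$, with null share at most $a$, fails test~\eqref{eq:test}.

The first learner simply applies a given rule to the pseudo data.

\begin{theorem}\label{thm:wrap}
Let $\sigma^2:=mq^2c/\{(1-q)^2(1-c)\}$. Under any model in which a rule succeeds with probability at least $1-\xi$, Lean RESET with that rule as its learner makes at least $k$ true discoveries, except with probability at most
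\[
\min\bigl\{\xi+\sigma,\ (\xi e^{\sigma^2})^{1/2}\bigr\}+\eta b+\psi(k,\alpha').
\]
\end{theorem}

The test needs $qk$ to be large, and the bound needs $q\sqrt{mc}$ to stay bounded. When $k\ll\sqrt{mc}$ these demands conflict. The pseudo data then look quite different from the original data, and the rule may fail on them. We show that another learner succeeds nonetheless.

Work with the ideal split, and let $T:=F\cap J$ be the set of false null targets. Define the \emph{quota} and the \emph{shortfall} of a list $S\subseteq J$ by
\[
t(S):=\max\{k,(1-\alpha')|S|\},\qquad \ell(S,T):=\bigl(t(S)-|S\cap T|\bigr)_+ .
\]
A rule succeeds exactly when its list has zero shortfall. Such a list belongs to
\[
\mathcal S:=\{S\subseteq J:t(S)\le m_1\},
\]
as does the empty list. Let $\mu$ be the conditional distribution of $T$ given $(\bx,\tilde X)$ under the model and the ideal split. The \emph{posterior learner} chooses $S\in\mathcal S$ to minimize $\sum_T\mu(T)\ell(S,T)$.

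Call sets $T_1,\dots,T_r\subseteq J$ \emph{compatible} if a single $S\in\mathcal S$ has zero shortfall on all of them. The key step is the following lemma, in which $m$ does not appear.

\begin{lemma}\label{lem:replica}
Suppose that some rule succeeds under the model with probability at least $1-\xi$. Given $(\bx,\tilde X)$, draw $T_1,\dots,T_r$ independently from $\mu$. Then they are compatible except with probability at most $r\xi(1-q)^{-rm_1}$.
\end{lemma}

\begin{proof}
Let $Y$ consist of $\bx$, $\tilde X$, $D$, the original data on $D$, and the rule's randomization. Then $Y$ determines the list that the rule reports on the original data. Let $\nu$ be the conditional distribution of $T$ given $Y$, and draw $T'_1,\dots,T'_r$ independently from $\nu$. Each $(Y,T_j')$ has the same distribution as $(Y,T)$. Hence the rule's list has zero shortfall on every $T'_j$, and these sets are compatible, except with probability at most $r\xi$.

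We now compare the two ways of sampling, conditionally on $(\bx,\tilde X)$. Let $Q$ be the distribution of a random subset of $J$ that includes each element independently with probability $q$. Put $w(T):=(1-q)^{-|T|}$ and $\kappa:=(1-q)^{-m_1}$. By Lemma~\ref{lem:split}, given $T$, the set $D$ has probability mass function
\[
q^{|D|}(1-q)^{|J|-|T|-|D|}\,1\{D\cap T=\emptyset\}=Q(D)\,w(T)\,1\{D\cap T=\emptyset\}.
\]
Given $D$, the original data on $D$ are independent null decoy values, so neither they nor the rule's randomization say anything further about $T$. By Bayes' rule, $D$ has mass function $Q(D)Z(D)$ and
\[
\nu(T)=\frac{\mu(T)w(T)1\{D\cap T=\emptyset\}}{Z(D)},\qquad
Z(D):=\sum_T\mu(T)w(T)1\{D\cap T=\emptyset\}\le\kappa .
\]
Therefore, for $U_1,\dots,U_r$ in the support of $\mu$, with union $U$,
\begin{align*}
\PP(T'_j=U_j\text{ for all }j\mid\bx,\tilde X)
&=\sum_{D:\,D\cap U=\emptyset}\frac{Q(D)}{Z(D)^{r-1}}\prod_{j}\mu(U_j)w(U_j)\\
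&\ge\kappa^{-(r-1)}(1-q)^{|U|}\prod_j\mu(U_j)w(U_j)\\
&\ge\kappa^{-r}\prod_j\mu(U_j),
\end{align*}
where the last line uses $|U|\le\sum_j|U_j|$. Summing over the incompatible tuples and averaging over $(\bx,\tilde X)$ completes the proof.
\end{proof}

The list that witnesses compatibility may depend on the $r$ draws. However, the overlap $|S\cap T|$ is an inner product of two vectors with squared norms at most $2m_1$. So a list that fits many draws from $\mu$ nearly fits a new one, whatever the dimension. This gives our second bound.

\begin{theorem}\label{thm:post}
Let $r\ge1$ be an integer and $0<\delta<\alpha-\alpha'$. Under any model in which some rule succeeds with probability at least $1-\xi$, Lean RESET with that model's posterior learner makes at least $(1-\delta)k$ true discoveries, except with probability at most
\[
\frac1\delta\left(\frac{5m_1}{k\sqrt r}+r\xi(1-q)^{-rm_1}\right)+\eta b+\psi\bigl((1-\delta)k,\alpha'+\delta\bigr).
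\]
\end{theorem}

\begin{remark}
The model affects only the power of this procedure, never its validity. A prior is also not essential. In the competition setting, fix $\bx$ and suppose that false nulls always win. Consider any family of sets $F$, of size at most $m_1$, on each of which one fixed rule succeeds with probability at least $1-\xi$. Theorem~\ref{thm:post} applies to every prior on this family. By the minimax theorem for finite games, one randomized learner attains its bound for every $F$ in the family.
\end{remark}

\section{The price of finite-sample control}

\subsection{A sharp threshold}

We now let $m\to\infty$. The model, the rule, the procedure and the numbers $c$, $k$ and $m_1$ may all depend on $m$.

\begin{theorem}\label{thm:main}
Let $c\le1/2$ and $k\le m_1\le m$, with $k\to\infty$. The following hold in both the competition and the p-value setting.
\begin{enumerate}[label=(\alph*)]
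\item Suppose that $\liminf k/\min\{m_1,\sqrt{mc}\}>0$. Take any models with at most $m_1$ false nulls and $cb=o(k)$ in which some rule succeeds with probability tending to one. Then Lean RESET, with a suitable $q$ and learner, makes at least $(1-o(1))k$ true discoveries with probability tending to one.
\item Suppose that $k/\min\{m_1,\sqrt{mc}\}\to0$. Then there are models with at most $m_1$ false nulls and $b=0$ such that:
\begin{itemize}
\item some rule never reports a true null, and makes at least $k$ discoveries with probability tending to one;
\item every FDR-valid procedure reports a non-empty list with probability at most $2\alpha+o(1)$;
\item every FDX-valid procedure does so with probability at most $2\gamma+o(1)$.
\end{itemize}
\end{enumerate}
\end{theorem}

If the condition on $k$ in (a) fails, then (b) applies along a subsequence, so there is no gap between the two cases. The procedures in (b) may be designed with full knowledge of the model. Their bounds are within a factor of two of what can be had by tossing a coin and reporting every target with probability $\alpha$, or $\gamma$.

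\begin{remark}
The condition on $b$ reflects what decoys can identify. In the competition setting, suppose that the false nulls win independently with probabilities $\pi_i\ge c$. We can generate the same labels by declaring each of them a true null with probability $(1-\pi_i)/(1-c)$, and letting it win surely otherwise. This is a model with $b=0$, and a valid procedure must control its errors with respect to the enlarged set of nulls. Part (a) applies to this model.
\end{remark}

\subsection{The obstruction}

We describe the idea behind (b). The side information consists of several libraries of candidate sets, each set containing $k$ hypotheses. A few sets are \emph{active}, and their members are the false nulls. A set is \emph{complete} if all its members are targets. Active sets are complete, and a few inactive sets are complete by chance.

In our model each library has an odd number of active sets. Thus, if a library has only one complete set, that set is certainly active. A valid procedure must also cope with a second model, which has no parity constraint and in which each complete set is active with posterior probability $1/2$.

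Exactly half of the subsets of a non-empty set have odd size. As a result, the two models produce essentially the same data unless some library has no complete set. We arrange for libraries with one complete set to be common and for libraries with none to be absent, with high probability. The condition $k\ll\sqrt{mc}$ ensures that fluctuations in the total number of targets do not upset this balance.

\subsection{Structured normal means}

Power is usually measured by the fraction of false nulls discovered. For this measure, Theorem~\ref{thm:post} needs no condition on sparsity, as the following example illustrates.

\begin{corollary}\label{cor:gauss}
Given $(\bx,\theta)$, let $Z_i\sim\mathcal N(\theta_i,1)$ be independent, and let $p_i=1-\Phi(Z_i)$. Let $(\bx,\theta)$ have any distribution under which exactly $m_1\to\infty$ means are nonzero, each being at least a fixed $\theta_0>0$. Suppose that, with probability tending to one, some method finds a fixed fraction $\beta>0$ of the nonzero means with FDP at most $\alpha'$. Then some procedure that is both FDR-valid and FDX-valid finds a fraction $\beta-o(1)$ of them with probability tending to one.
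\end{corollary}

The support of $\theta$ may be a submatrix, a path, a spatial cluster or any other random set, and $m_1$ may grow arbitrarily slowly with $m$. No extra signal strength is needed.

\section{Discussion}

For independent, calibrated nulls and few false null decoys, we have determined when finite-sample control can always match a reliable rule: $k$ must be at least of order $\min\{m_1,\sqrt{mc}\}$. Decoy splitting attains this threshold. The proof of Lemma~\ref{lem:replica} uses a particular feature of RESET's split, namely that it adds apparent targets and never removes a real one.

Our results also bear on the choice of the training probability, which \citet{reset} leave open. They suggest holding out only as many decoys as the final test needs, so that the number of estimating decoys in the shortlist grows slowly. This advice is asymptotic. At small $\alpha$ and moderate $k$, test~\eqref{eq:test} is conservative, and a larger estimating set may be better.

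Several questions remain. The posterior learner need not be computationally efficient, and Theorem~\ref{thm:post} is useful only when $\xi$ is very small. Some restriction on $\xi$ is necessary (Remark~\ref{rem:xi}), but we have not found the right rate. We have also not determined how fast $\alpha-\alpha'$ may shrink. Finally, the models in Theorem~\ref{thm:main}(b) are worst-case constructions, and it would be useful to know which natural classes of models exclude them.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminary bounds}

\begin{lemma}\label{lem:tail}
Let $B$ be a sum of independent Bernoulli variables with $\EE B=v$. For $y\ge0$, both $\PP(\sqrt B\ge\sqrt v+y)$ and $\PP(\sqrt B\le\sqrt v-y)$ are at most $e^{-y^2}$.
\end{lemma}

\begin{proof}
We may assume $v>0$. For $u>0$ we have $\EE u^B\le e^{v(u-1)}$. Given $h>0$, take $u=\sqrt{h/v}$. Markov's inequality bounds $\PP(B\ge h)$ when $h\ge v$, and $\PP(B\le h)$ when $h\le v$, by
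\[
\exp\{v(u-1)-h\log u\}\le\exp\{v(u-1)-h(1-1/u)\}=\exp\{-(\sqrt h-\sqrt v)^2\}.
\]
The remaining case is $\PP(B=0)\le e^{-v}$.
\end{proof}

\begin{lemma}\label{lem:pass}
Consider a model and the ideal split, and condition on $\mathcal G$. If $|S|\ge n$ and $|S\cap N|\le a|S|$ with $a<\alpha$, then all of $S\cap F$ is reported, except with probability at most $\psi(n,a)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split}, $D_S$ is binomial with mean $v\le aq|S|$. If \eqref{eq:test} fails, then
\[
\sqrt{D_S}>\sqrt{\alpha q|S|}-z-1\ge\sqrt v+\sqrt{qn}\,(\sqrt\alpha-\sqrt a)-z-1,
\]
and Lemma~\ref{lem:tail} applies. If \eqref{eq:test} holds, then $S\cap F$ is reported because $D\subseteq N$.
\end{proof}

\begin{lemma}\label{lem:margin}
In the notation of Section~\ref{sec:learners}, condition on $(\bx,\tilde X)$ and let $T_1,\dots,T_r$ be independent draws from $\mu$. Then
\[
\Delta:=\max_{S\in\mathcal S}\Bigl\{\sum_T\mu(T)\ell(S,T)-\frac1r\sum_{j=1}^r\ell(S,T_j)\Bigr\}
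\]
satisfies $\Delta\ge0$ and $\EE\Delta\le5m_1/\sqrt r$.
\end{lemma}

\begin{proof}
The empty list has constant shortfall $k$, so $\Delta\ge0$. Let $\epsilon_j$ be independent uniform signs. We use two standard facts \citep[Lemmas 26.2 and 26.9]{ssbd}. First, for a finite class of functions $g$,
\[
\EE\max_g\Bigl\{\EE g(T_1)-\frac1r\sum_jg(T_j)\Bigr\}\le\frac2r\,\EE\max_g\sum_j\epsilon_jg(T_j).
\]
Second, for a finite set of vectors $v\in\mathbb R^r$ and a 1-Lipschitz function $\phi$, we have $\EE\max_v\sum_j\epsilon_j\phi(v_j)\le\EE\max_v\sum_j\epsilon_jv_j$. We take $\phi(u)=u_+$. Every $S\in\mathcal S$ has $t(S)\le m_1$ and $|S|\le2m_1$, so by the Cauchy--Schwarz inequality,
\begin{align*}
\EE\Delta&\le\frac2r\,\EE\max_{S\in\mathcal S}\sum_j\epsilon_j\bigl(t(S)-\langle1_S,1_{T_j}\rangle\bigr)\\
&\le\frac2r\Bigl(m_1\,\EE\Bigl|\sum_j\epsilon_j\Bigr|+\sqrt{2m_1}\;\EE\Bigl\|\sum_j\epsilon_j1_{T_j}\Bigr\|_2\Bigr)
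\le\frac2r\bigl(m_1\sqrt r+\sqrt{2m_1}\sqrt{rm_1}\bigr).
\end{align*}
Finally, $2(1+\sqrt2)<5$.
\end{proof}

\subsection{Validity}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Condition on $\mathcal G$, which fixes $S$. For $i\in S\cap N$ let $I_i=1\{i\in D\}$. By Lemma~\ref{lem:split}, these indicators are independent with means $q_i\ge q$. Put $n_0=|S\cap N|$, $D_0=\sum_iI_i\le D_S$ and $V=n_0-D_0$. Then
\[
\EE\frac{V}{1+D_0}=\sum_i(1-q_i)\,\EE\frac1{1+\sum_{j\ne i}I_j}
\le\frac{1-q}q\sum_i\EE\frac{I_i}{1+\sum_{j\ne i}I_j}\le\frac{1-q}q .
\]
If \eqref{eq:test} holds, then $D_S+1\le\alpha q|S|$. The reported list therefore has size at least $(1-q)|S|\ge(1-q)(1+D_0)/(\alpha q)$. This gives $\EE[\FDP]\le\alpha$.

Now suppose that \eqref{eq:test} holds and $\FDP>\alpha$. Then $n_0-D_0>\alpha(|S|-D_S)$, and so $n_0>\alpha|S|-(D_S-D_0)$. Hence
\[
\EE D_0\ge qn_0>\bigl(\sqrt{D_S+1}+z\bigr)^2-(D_S-D_0)\ge\bigl(\sqrt{D_0}+z\bigr)^2 .
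\]
By Lemma~\ref{lem:tail}, this has probability at most $e^{-z^2}=\gamma$.
\end{proof}

\subsection{Power}

In the next two proofs we use the ideal split, which accounts for the term $\eta b$.

\begin{proof}[Proof of Theorem~\ref{thm:wrap}]
Condition on $\bx$, $N$ and $(X_i)_{i\in F}$. The null pseudo data are independent, with target probability $c+(1-c)\eta=c/(1-q)$. In the p-value setting they remain uniform within the target region and within the decoy region. Thus the $\chi^2$ divergence of one null pseudo observation from an original one is
\[
\frac{\{qc/(1-q)\}^2}{c(1-c)}=\frac{\sigma^2}m .
\]
It follows that the likelihood ratio of $\tilde X$ to $X$ has second moment at most $e^{\sigma^2}$, and that the Kullback--Leibler divergence is at most $\sigma^2$. The same bounds hold for the joint distributions with $(\bx,N)$. By Pinsker's inequality and the Cauchy--Schwarz inequality, the rule fails on the pseudo data with probability at most $\min\{\xi+\sigma,(\xi e^{\sigma^2})^{1/2}\}$. When it succeeds, apply Lemma~\ref{lem:pass} with $n=k$ and $a=\alpha'$.
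\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Let $S$ be the posterior learner's shortlist, and let $\ell^*=\sum_T\mu(T)\ell(S,T)$. Comparison with the empty list gives $\ell^*\le k$. If $T_1,\dots,T_r$ are compatible, comparison with a list that fits all of them gives $\ell^*\le\Delta$. By Lemmas~\ref{lem:replica} and~\ref{lem:margin},
\[
\EE\,\ell(S,T)=\EE\,\ell^*\le\frac{5m_1}{\sqrt r}+kr\xi(1-q)^{-rm_1}.
\]
By Markov's inequality, $\PP(\ell(S,T)>\delta k)$ is at most the first term of the stated bound. Outside this event,
\[
|S\cap F|\ge t(S)-\delta k\ge(1-\delta)t(S).
\]
So $|S\cap F|\ge(1-\delta)k$ and $|S\cap N|\le(\alpha'+\delta)|S|$. Now apply Lemma~\ref{lem:pass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $\beta>0$ such that, for each large $m$, either $k\ge\beta\sqrt{mc}$ or $k\ge\beta m_1$. Fix $u>0$, $r$ and $\delta$, and take $q=u/k$. Eventually $q\le1/2\le1-c$, and then $\eta b\le4ucb/k\to0$.

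In the first case $\sigma^2\le8u^2/\beta^2$, and we use Theorem~\ref{thm:wrap}. In the second case $(1-q)^{-m_1}\le e^{2u/\beta}$, and we use Theorem~\ref{thm:post}. Since $\xi\to0$, the probability of making fewer than $(1-\delta)k$ true discoveries has limit superior at most
\[
\frac5{\beta\delta\sqrt r}+\exp\Bigl\{-\bigl(\sqrt{(1-\delta)u}\,(\sqrt\alpha-\sqrt{\alpha'+\delta})-z-1\bigr)_+^2\Bigr\}.
\]
For each $\delta$, this is below $\delta$ when $r$ and $u$ are large. Letting $\delta\to0$ sufficiently slowly with $m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Take $c=1-m_1^{-1/2}$. Since $\Phi(y-\theta_0)/\Phi(y)\to0$ as $y\to-\infty$,
\[
b\le m_1\Phi\bigl(\Phi^{-1}(1-c)-\theta_0\bigr)=o\bigl(m_1(1-c)\bigr).
\]
Deleting the decoys from the method's list therefore removes $o_{\PP}(m_1)$ false nulls. Fix $\beta'\in(0,\beta)$ and $\alpha''\in(\alpha',\alpha)$. The resulting rule succeeds with probability tending to one, with $k=\lceil\beta'm_1\rceil$ and with $\alpha''$ in place of $\alpha'$. For $q=u/k$ with $u$ fixed, eventually $q\le1-c$, and $\eta b\le2qb/(1-c)\to0$. Apply Theorem~\ref{thm:post} as in the preceding proof, and let $\beta'\uparrow\beta$ sufficiently slowly.
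\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We begin with the competition setting. Fix $\lambda\ge1$ and put $M=\lceil e^{2\lambda}/\sqrt\lambda\rceil$.

\emph{Step 1: two models.} Under the model $\Lambda$, the side information consists of $M$ independent libraries. Each has a Poisson number of entries, with mean $\lambda(1+c^{-k})$, and the entries are independent uniform $k$-subsets of $[m]$. Each entry is independently active with probability $c^k/(1+c^k)$, and activity is not observed. Let $F$ be the union of the active entries. Members of $F$ are targets, and every other hypothesis is independently a target with probability $c$.

By Poisson thinning, the numbers of active and inactive entries in a library are independent Poisson variables with means $\lambda$ and $\lambda c^{-k}$. Let $O$ be the event that every library has an odd number of active entries. Then
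\begin{equation}\label{eq:odd}
\Lambda(O)=\Bigl(\frac{1-e^{-2\lambda}}2\Bigr)^M\le2^{-M}.
\end{equation}
Let $\Pi=\Lambda(\cdot\mid O)$. This conditioning does not change the distribution of the labels given $(\bx,N)$, so $\Pi$ is also a model with $b=0$.

\emph{Step 2: the posterior under $\Lambda$.} Let $L^+$ be the set of targets, and call an entry complete if it is contained in $L^+$. Let $\Omega$ be the observable event that every library has a complete entry and that all complete entries are pairwise disjoint. Given $(\bx,L)$, the posterior probability that the active entries form a particular collection $\mathcal A$, with union $F_{\mathcal A}$, is proportional to
\[
c^{k|\mathcal A|}\cdot c^{|L^+|-|F_{\mathcal A}|}(1-c)^{m-|L^+|}\,1\{F_{\mathcal A}\subseteq L^+\}.
\]
On $\Omega$, every collection of complete entries has $|F_{\mathcal A}|=k|\mathcal A|$. Hence the posterior is uniform over these collections. In particular, $\Lambda(O\mid\bx,L)=2^{-M}$ on $\Omega$. By \eqref{eq:odd},
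\begin{equation}\label{eq:dom}
\Pi(\mathcal E)\ge\Lambda(\mathcal E\cap\Omega)
\end{equation}
for every event $\mathcal E$ determined by $(\bx,L)$ and independent randomization.

\emph{Step 3: valid procedures.} Let $R$ be the list of any procedure. Condition on data in $\Omega$ and on a non-empty $R$. For a collection $\mathcal A$ of complete entries, let $\mathcal A^c$ consist of the remaining complete entries. Since $F_{\mathcal A}$ and $F_{\mathcal A^c}$ are disjoint, the two corresponding values of the FDP sum to at least one. The two collections are equally likely under $\Lambda$. So the conditional mean of the FDP is at least $1/2$, and so is the conditional probability that $\FDP\ge1/2>\alpha$.

Since $\Lambda$ satisfies Assumption~\ref{ass}, an FDR-valid procedure has $\Lambda(R\ne\emptyset,\Omega)\le2\alpha$. Applying \eqref{eq:dom} to $\{R=\emptyset\}$ gives
\begin{equation}\label{eq:valid}
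\Pi(R\ne\emptyset)\le2\alpha+\Lambda(\Omega^c).
\end{equation}
For an FDX-valid procedure the same holds with $\gamma$ in place of $\alpha$.

\emph{Step 4: the rule.} Report every entry that is the only complete entry of its library. Under $\Pi$, each library has an active entry, and active entries are complete. So the rule never reports a true null. It makes at least $k$ discoveries on the event $\Omega_1$ that some library has exactly one complete entry. By \eqref{eq:dom},
\begin{equation}\label{eq:rule}
\Pi(\Omega_1)\ge1-\Lambda(\Omega_1^c)-\Lambda(\Omega^c).
\end{equation}

\emph{Step 5: estimates under $\Lambda$.} Let $m\to\infty$ with $\lambda$ fixed. Given the active entries and the labels, the numbers of inactive complete entries in the libraries are independent Poisson variables with mean
\[
\lambda'=\lambda c^{-k}\binom{|L^+|}{k}\Big/\binom mk=\lambda\prod_{j=0}^{k-1}\frac{|L^+|-j}{c(m-j)}.
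\]
These entries are independent uniform $k$-subsets of $L^+$. Since $|F|=O_{\PP}(k)$ and $k=o(\sqrt{mc})$, we have $|L^+|=mc+O_{\PP}(\sqrt{mc})$. Each factor in the product is thus $1+O_{\PP}(1/\sqrt{mc})$, uniformly in $j$, and $\lambda'\to\lambda$ in probability. Consequently, the $M$ counts of complete entries converge in distribution to independent Poisson variables with mean $2\lambda$.

Two active entries meet with probability at most $k^2/m$. An inactive complete entry meets any given other complete entry with conditional probability at most $k^2/|L^+|=o_{\PP}(1)$. There are $O_{\PP}(1)$ pairs, so the complete entries are pairwise disjoint with probability tending to one. Therefore
\[
\limsup\Lambda(\Omega^c)\le Me^{-2\lambda}\le\lambda^{-1/2}+e^{-2\lambda},\qquad
\lim\Lambda(\Omega_1^c)=(1-2\lambda e^{-2\lambda})^M\le e^{-2\sqrt\lambda}.
\]

\emph{Step 6: conclusion.} Condition $\Pi$ further on having at most $m_1/k$ active entries. The result is a model with at most $m_1$ false nulls in which the rule still never errs. The distribution of the number of active entries does not depend on $m$, and $m_1/k\to\infty$. So this conditioning changes $\Pi$ by $o(1)$ in total variation. Letting $\lambda\to\infty$ sufficiently slowly, \eqref{eq:valid} and \eqref{eq:rule} give the three claims.

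For the p-value setting, give each target an independent uniform p-value on $[0,c]$, and each decoy one on $(c,1]$. The null p-values are then independent and uniform. Given the labels, the p-values amount to independent randomization, so the same argument applies.
\end{proof}

\begin{remark}\label{rem:xi}
In Step 6 we may instead keep $\lambda$ fixed and truncate the number of active entries at a large constant. For any $\zeta>0$ and $k=o(\sqrt{mc})$, this gives models in which $k/m_1$ is bounded away from zero, an error-free rule succeeds with probability at least $1-\zeta$, and FDR-valid procedures report with probability at most $2\alpha+\zeta$, for all large $m$. Thus the success probability in Theorem~\ref{thm:main}(a) cannot simply be replaced by a constant close to one.
\end{remark}

\end{document}
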